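# Sketching the Prior: Log-Concave Sampling at the Cost of the Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketching the drift of a Langevin sampler makes each step cheaper but forces more steps. We show that sketching the prior removes the dimension from the query complexity. Consider a density proportional to $e^{-\|x\|^2/2-\Phi(x)}$ on $\mathbb R^d$, where $\Phi$ is convex and its Hessian is bounded by an unknown matrix $H$. Let $r$ bound both $\log\det(I+H)$ and the squared norm of the mode. We reduce high-accuracy sampling from this density to polylogarithmically many strongly log-concave sampling problems in dimension $\widetilde O(r)$, each obtained by restricting $\Phi$ to a random affine subspace. Up to logarithms, the query complexity is therefore that of sampling in dimension $r$. In particular, $\mathrm{poly}(r,\log(1/\varepsilon))$ function values give total variation error $\varepsilon$ in every dimension, although locating the mode takes $\Omega(d)$ values already for $r=1$. The proof combines a gradient contraction for a Gibbs sampler over sketches with a multiscale conditioning of the prior variance.

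## 1 Introduction

A sketch replaces a full gradient by a few scalar measurements, in the hope of sampling with less work. Paek [17] compared two placements of a Gaussian sketch $S\in\mathbb R^{m\times d}$ in the Langevin drift for $\mathcal N(0,Q^{-1})$ and left open whether sketching gives a speedup. Both placements need a step size below $2m/\operatorname{tr}Q$ for mean-square stability. Halving the mean along an eigenvector with eigenvalue one thus uses at least $\operatorname{tr}Q/4$ sketch rows, which is at least $d/4$ when $Q\succeq I$.

We study a third placement, for the targets

$$\pi_\Phi(dx)\propto\exp\big(-\tfrac12\|x\|^2-\Phi(x)\big)\,dx,\qquad \Phi\text{ convex}.\tag{1}$$

These are the posteriors with a whitened Gaussian prior and a log-concave likelihood. We write the state as $x=S^\top z$ and sample

$$\nu(dz)\propto\exp\big(-\tfrac12\|z\|^2-\Phi(S^\top z)\big)\,dz,\qquad z\in\mathbb R^m.\tag{2}$$

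The Gram matrix $S^\top S$ now replaces the prior covariance. A value or directional derivative of the reduced potential costs one query of the same kind to $\Phi$.

Suppose $\nabla^2\Phi\preceq H$ for a fixed unknown matrix with $\|H\|\le\kappa$. Let the *effective dimension* $r$ bound $\log\det(I+H)$ and the squared norm of the mode. Theorem 4.3 produces a sample from (1), to total variation error $\varepsilon$, from $\mathrm{polylog}(\kappa r/\varepsilon)$ draws of translated and rescaled versions of (2) with $m=\widetilde O(r)$. No parameter depends on $d$. High-accuracy query bounds for smooth strongly log-concave sampling therefore hold with $d$ replaced by $\widetilde O(r)$.

For example, take $k$ linear observations with noise level $\sigma$, made through an unknown operator of norm at most one. Then $\log\det(I+H)\le k\log(1+\sigma^{-2})$. If the data come from the model, the mode has expected squared norm at most $k$. A posterior sample then costs $\widetilde O(k^2)$ likelihood evaluations, with no adjoint and with polylogarithmic dependence on $1/\sigma$.

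**Relation to existing results.** Subspace Langevin methods [15] and Gibbs sampling [3] also move in low-dimensional subspaces, but their total cost is at least linear in $d$. The preconditioned Crank–Nicolson method uses only function values and has a dimension-independent spectral gap [12]. Its explicit analysis [2] gives a relaxation time of the order of the trace of a Hessian bound. Other dimension-independent guarantees depend polynomially on such a trace [9] or on a Lipschitz constant [10]. For one observation of precision $\kappa$, the trace is $\kappa$ and the log-determinant is $\log(1+\kappa)$.

Likelihood-informed methods [7, 20] exploit a small effective dimension by first computing the informative subspace from full gradients. With scalar queries, learning even one unknown direction costs $\Omega(d)$ (Proposition 5.2). Our sampler never learns this subspace. To our knowledge, no earlier bound for function values is both independent of $d$ and polylogarithmic in $\kappa$. Worst-case matrix-vector bounds for Gaussian targets appear in [6, 21].

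Several ingredients have precedents. Normalized combinations of prior draws are used in gradual deformation [13] and elliptical slice sampling [16]. Random embeddings are used to optimize exactly low-rank objectives [19]. Section 4 combines the Brownian-bridge form of stochastic localization [8] with the nested conditioning of multilevel splitting [5].

## 2 The model and its effective dimension

Write $\gamma_n=\mathcal N(0,I_n)$, $\gamma=\gamma_d$, and $\nu(f)=\int f\,d\nu$. The letters $c,C$ denote positive absolute constants that may change between lines. Numbered constants are fixed.

For $r\ge1$ and $\kappa\ge2$, let $\mathcal F(r,\kappa)$ contain the functions $\Phi\in C^2(\mathbb R^d)$ for which some matrix $H$ satisfies

$$0\preceq\nabla^2\Phi(x)\preceq H\ \text{ for all }x,\qquad \|H\|\le\kappa,\qquad \log\det(I+H)\le r,\qquad \|x_*\|^2\le r,\tag{3}$$

where $x_*$ is the mode of $\pi_\Phi$. The algorithm knows $r$ and $\kappa$, but neither $H$ nor $x_*$. We count oracle queries only. Put $\Phi_{y,s}(x)=\Phi(y+\sqrt s\,x)$.

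Since $\nabla\Phi(x_*)=-x_*$, in the analysis we may subtract a constant and write $\Phi(x)=D(x)-x_*^\top x$, where

$$0\le D(x)\le\tfrac12(x-x_*)^\top H(x-x_*),\qquad (v^\top\nabla D(x))^2\le2D(x)\,v^\top Hv.\tag{4}$$

The last inequality follows by minimizing $D(x)+t\,v^\top\nabla D(x)+t^2v^\top Hv/2\ge D(x+tv)\ge 0$ over $t$.

Let $\mathcal E$ be spanned by $x_*$ and the eigenvectors of $H$ with eigenvalue above one; if this span is trivial, take any line. Let $\Pi$ be the orthogonal projection onto $\mathcal E$, and put $H_0=(I-\Pi)H(I-\Pi)$. By (3),

$$k:=\dim\mathcal E\le3r,\qquad \|H_0\|\le1,\qquad \operatorname{tr}H_0\le2r,\qquad \operatorname{tr}H\le(1+\kappa)r.\tag{5}$$

Besides Gaussian concentration, we use three classical facts.

- *Brascamp–Lieb* [4]. Under a density proportional to $e^{-V}$ with $\nabla^2V\succ0$, we have $\operatorname{Var}f\le\mathbb E[\nabla f^\top(\nabla^2V)^{-1}\nabla f]$. In particular, if $\nabla^2V=I+A^\top MA$ with $M\succeq0$ and $\nabla f=A^\top Mv+v'$ pointwise, then
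$$\operatorname{Var}f\le2\,\mathbb E\big[v^\top Mv+\|v'\|^2\big].\tag{6}$$
- *Maurey–Pisier* [18]. For $p\ge2$, $\|f-\gamma(f)\|_{L^p(\gamma)}\le C\sqrt p\,\|\nabla f\|_{L^p(\gamma)}$.
- *Gordon* [11]. For $k\le m$, the extreme singular values of a standard Gaussian $k\times m$ matrix have expectations in $[\sqrt m-\sqrt k,\sqrt m+\sqrt k]$. A standard Gaussian matrix $G$ with $m$ columns satisfies $\mathbb E\|MG\|\le\|M\|_F+\sqrt m\|M\|$.

**Lemma 2.1 (Moments).** *Let $\nu\propto e^{-V}$ on $\mathbb R^n$, with $\nabla^2V\succeq I$. Suppose $d\nu/d\gamma_n\le\exp(Cr+b^\top z-R(z))$, where $\|b\|^2\le Cr$ and $R\ge0$. Then*

$$\nu(R)\le Cr,\qquad \|\nu(z)\|^2\le Cr,\qquad \operatorname{Cov}_\nu(z)\preceq I,\qquad \|d\nu/d\gamma_n\|_{L^2(\gamma_n)}\le e^{Cr}.$$

*Proof.* Gaussian integration gives the last bound. It also gives $\nu(e^R)\le e^{Cr}$ and $\nu(e^{\sqrt r\,v^\top z})\le e^{Cr}$ for unit $v$, so Jensen's inequality gives the first two bounds. The third is Brascamp–Lieb. $\square$

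Define $\psi(t)=\log\mathbb E\,e^{-\Phi(\sqrt t\,\xi)}$ with $\xi\sim\gamma$. From (4),

$$\psi(t)\le tr/2,\qquad e^{\psi(1)}=e^{\|x_*\|^2/2}\,\mathbb E\,e^{-D(x_*+\xi)}\ge\det(I+H)^{-1/2}\ge e^{-r/2}.\tag{7}$$

Thus Lemma 2.1 applies to $\pi_\Phi$ with $R=D$.

**Lemma 2.2 (Changing the prior variance).** *If $\Phi\in\mathcal F(r,\kappa)$ and $t\in[1/2,2]$, then $\Phi_{0,t}\in\mathcal F(2r,2\kappa)$ and*

$$|\psi'(t)|+|\psi''(t)|\le C_0r,\qquad \mathrm{TV}(\pi_{\Phi_{0,t}},\pi_\Phi)\le C\kappa r\,|t-1|.$$

*Proof.* The Hessian bound for $\Phi_{0,t}$ is $tH$, and $\log\det(I+tH)\le2r$. Its mode is $a/\sqrt t$, where $\nabla\Phi(a)=-a/t$. Monotonicity of $\nabla\Phi$ gives $(a-tx_*)^\top(a-x_*)\le0$. Hence $\|a\|$ lies between $\|x_*\|$ and $t\|x_*\|$, and $\|a\|^2/t\le2r$.

By this rescaling, it suffices to bound derivatives at $t=1$. Split the integration variable as $x=x^\parallel+x^\perp\in\mathcal E\oplus\mathcal E^\perp$. Up to a constant, $\psi(\sigma^2)=\log\int e^{-W_\sigma}dx$, where

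$$W_\sigma=k\log\sigma+\frac{\|x^\parallel\|^2}{2\sigma^2}+\frac{\|x^\perp\|^2}2-x_*^\top x^\parallel+D(x^\parallel+\sigma x^\perp).$$

The first two $\sigma$-derivatives at $\sigma=1$ are $-\mathbb EW'$ and $\operatorname{Var}W'-\mathbb EW''$ under $\pi_\Phi$, with

$$W'=k-\|x^\parallel\|^2+(x^\perp)^\top\nabla D,\qquad W''=-k+3\|x^\parallel\|^2+(x^\perp)^\top\nabla^2D\,x^\perp.$$

Lemma 2.1 and (5) bound $\mathbb ED$, $\mathbb E\|x^\parallel\|^2$, and $\mathbb E[x^\top H_0x]$ by $Cr$. With (4), this bounds $|\mathbb EW'|$ and $|\mathbb EW''|$ by $Cr$. Moreover,

$$\nabla W'=\nabla^2D\,x^\perp-2x^\parallel+(I-\Pi)\nabla D,\qquad \|(I-\Pi)\nabla D\|^2\le2D,$$

so (6) gives $\operatorname{Var}W'\le Cr$.

Finally, at $\sigma=1$ the curve $\sigma\mapsto\pi_{\Phi_{0,\sigma^2}}$ has total variation speed at most

$$\mathbb E|x^\top\nabla\Phi|\le\mathbb E|x_*^\top x|+\big(2\,\mathbb ED\;\mathbb E[x^\top Hx]\big)^{1/2}\le C\kappa r.$$

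Rescale and integrate. $\square$

## 3 A Gibbs sampler over sketches

Let $G\in\mathbb R^{d\times m}$ be standard Gaussian and put $S=G^\top/\sqrt m$. Write $\nu_G$ for the law (2) and $Z(G)=\int e^{-\Phi(S^\top z)}\gamma_m(dz)$. For $z\in\mathbb R^m$, set

$$\rho=\|z\|/\sqrt m,\qquad \omega=z/\|z\|=(\omega_1,\omega'),\qquad g=G\omega,$$

so that $S^\top z=\rho g$. Weight the product Gaussian law of $(G,z)$ by $e^{-\Phi(S^\top z)}$ and normalize. The pair $(\rho^2,\rho g)$ then has the law

$$\mathcal M_\Phi(dt,dx)\propto t^{m/2-1}e^{-mt/2}\,dt\;\mathcal N(0,tI)(dx)\,e^{-\Phi(x)}.\tag{8}$$

This is the target with a random prior variance. Let $\bar\pi$ be the corresponding law of $g$.

The *sketch chain* starts at $g_0\sim\gamma$. In step $n$ it forms $G=[g_{n-1},G']$ with a fresh standard Gaussian $G'\in\mathbb R^{d\times(m-1)}$, draws $z\sim\nu_G$, and records $(\rho_n,g_n)=(\rho,g)$.

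Under the weighted law, given $(z,g)$, the restriction of $G$ to $\omega^\perp$ is standard Gaussian. Also, the law of $(\rho,g)$ under $\nu_G$ is unchanged by right rotations of $G$. Hence one step started from $\bar\pi$ produces exactly (8).

To describe typical sketches, view $A=\Pi S^\top$ as a $k\times m$ matrix and put

$$\Delta(G)=\max\big\{\sigma_{\max}(A)-1,\ 1-\sigma_{\min}(A),\ \|H_0^{1/2}S^\top\|-1,\ \|H_0^{1/2}S^\top\|_F-\sqrt{2r}\big\}.$$

Each entry is $m^{-1/2}$-Lipschitz in $G$ and has mean at most $\sqrt{3r/m}$. For $m\ge Cr$, a standard Gaussian $G$ therefore satisfies

$$\mathbb P(\Delta\ge1/4)\le e^{-cm}.\tag{9}$$

Throughout this section, $p=\sqrt{rm}$.

**Lemma 3.1 (The reduced problem).** *Let $\Phi\in\mathcal F(r,\kappa)$, $m\ge Cr$, and $\Delta(G)\le1/2$. Put $B=A^+\Pi$, where $A^+$ is the pseudoinverse, and $T=I-S^\top B$.*

1. *We have $\|B\|\le2$, $\Pi T=0$, and $\|H^{1/2}T\|\le4$.*
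2. *The potential of $\nu_G$ has Hessian between $I$ and $C\kappa I$. Its minimizer has squared norm at most $Cr$.*
3. *We have $Z(G)\ge e^{-Cr}$, $\nu_G(D(S^\top z))\le Cr$, $\nu_G(zz^\top)\preceq CrI$, and $\nu_G(\omega\omega^\top)\preceq C(r/m)I$.*
4. *Under $\nu_G$, the variables $\rho$, $1/\rho$, and $1/\|\omega'\|$ have fourth moments at most $C$. The density of $\omega$ with respect to the uniform law is at most $e^{Cp}$.*

*Proof.* The singular values of $A$ lie in $[1/2,3/2]$, so $\|B\|\le2$ and $\Pi T=0$. Hence $\|H^{1/2}T\|=\|H_0^{1/2}T\|\le1+\frac32\cdot2$.

The inequality $SHS^\top\preceq2A^\top HA+2SH_0S^\top$ gives the Hessian bound. It also gives

$$\log\det(I+2SHS^\top)\le\log\det(I+9H)+4\|H_0^{1/2}S^\top\|_F^2\le25r.$$

Let $z_0=Bx_*$. Then $\|z_0\|^2\le4r$, $S^\top z_0=x_*-Tx_*$, and $x_*^\top S^\top z_0=\|x_*\|^2$. The reduced potential is at most $10r$ at $z_0$. Since $\|Sx_*\|\le2\sqrt r$, it is everywhere at least $\|z\|^2/2-2\sqrt r\|z\|$. This locates its minimizer.

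By (4), $D(S^\top(z_0+\zeta))\le16r+\zeta^\top SHS^\top\zeta$. Integrate in $\zeta$, discarding the linear term in the exponent by symmetry:

$$Z(G)\ge e^{-18r}\det(I+2SHS^\top)^{-1/2}\ge e^{-Cr}.$$

Thus $d\nu_G/d\gamma_m\le\exp(Cr+(Sx_*)^\top z-D(S^\top z))$, and Lemma 2.1 applies. Its $L^2$ bound gives $\nu_G(\rho<1/2)\le e^{-cm}$. Therefore $\nu_G(\omega\omega^\top)\preceq(4/m)\nu_G(zz^\top)+e^{-cm}I$, which completes part 3.

For $X\ge0$, the same $L^2$ bound gives $\|X\|_{L^p(\nu_G)}\le e^{Cr/p}\|X\|_{L^{2p}(\gamma_m)}$. We have $\max(4,r)\le p\le m/16$. The chi-square and beta moment formulas then bound the right side by a constant for each of the three variables. Finally, the density of $\omega$ is at most $e^{Cr}\gamma_m(e^{2\sqrt r\|z\|})\le e^{Cr+2\sqrt{rm}}$. $\square$

**Theorem 3.2 (Dimension-free mixing).** *Let $\Phi\in\mathcal F(r,\kappa)$, let $L\ge1$ be an integer, and suppose $m\ge C_1rL^2$ and $\kappa m\le e^L$. After $n=4L$ steps, the law of $(\rho_n^2,\rho_ng_n)$ is within $Ce^{-L}$ of $\mathcal M_\Phi$ in total variation. With probability at least $1-Ce^{-L}$, every sketch used has $\Delta\le1/2$.*

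*Proof.* Let $\chi=\min\{1,(2-4\Delta)_+\}$, which is $1$-Lipschitz in $G$. For the analysis, kill the chain at each step with probability $1-\chi(G)$. The killed transition operator is

$$\mathcal Kf(g)=\mathbb E_{G'}\big[(\chi F)([g,G'])\big],\qquad F(G)=\nu_G\big(f(\rho,G\omega)\big).$$

*Killing is rare.* Suppose the surviving law of $g$ is at most $M\gamma$. By Lemma 3.1(4), it is at most $Me^{Cp}\gamma$ one step later. By (9), the mass killed in that step is at most $Me^{-cm}$. From $\gamma$, the total killed mass is thus at most $ne^{Cpn-cm}\le e^{-cm/2}$, because $pn\le4m/\sqrt{C_1}$. This proves the last assertion.

Since $\mathbb EZ(G)\ge e^{-Cr}$, we also have

$$\|d\bar\pi/d\gamma\|_{L^2(\gamma)}^2\le e^{Cr}\gamma_m(e^{2r\rho^2})\le e^{Cr}.\tag{10}$$

By Cauchy–Schwarz, the mass killed from $\bar\pi$ is at most $e^{-cm}$ as well, after decreasing $c$.

*One step smooths.* Let $f$ be measurable with $|f|\le1$. Write

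$$\mathcal Kf(g)=\mathbb E_{G'}\int f(\rho,G\omega)\,e^{-\Phi(\rho G\omega)}\,\frac{\chi(G)}{Z(G)}\,\gamma_m(dz).$$

Move $g$ to $g+hv$, where $\|v\|=1$. For each fixed $z$, substitute $G'\mapsto G'-h\omega_1v\,\omega'^\top/\|\omega'\|^2$. Then $G\omega$ does not move, and $G$ moves at Frobenius speed $1/\|\omega'\|$. Only $\chi/Z$ and the Gaussian density of $G'$ depend on $h$. Differentiating them and undoing the substitution bounds the derivative in $h$ by

$$\mathbb E_{G'}\Big[\mathbf 1_{\{\Delta\le1/2\}}\,\nu_G(1/\|\omega'\|)\,\big(\|G'^\top v\|+1+\|\nabla\log Z(G)\|_F\big)\Big].$$

On $\{\Delta\le1/2\}$, (4) and Lemma 3.1 give $\|\nabla\log Z\|_F\le\nu_G(\rho\|\nabla\Phi(S^\top z)\|)\le C\sqrt{\kappa r}$. Hence

$$\operatorname{Lip}(\mathcal Kf)\le C\sqrt{\kappa m}.\tag{11}$$

*Later steps contract gradients.* Now let $f=f(g)$ be Lipschitz with $|f|\le1$. By the theorems of Rademacher and Fubini, for almost every $G$ the function $f$ is differentiable at $G\omega$ for almost every $\omega$. Fix such a $G$ with $\Delta(G)\le1/2$, and a matrix $U$ with $\|U\|_F=1$.

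In the two integrals whose ratio is $F(G+hU)$, substitute $z\mapsto(I-hBU/\sqrt m)z$. The constant Jacobians cancel. At $h=0$, the points $x=S^\top z$ and $g$ have velocities

$$\dot x=TUz/\sqrt m,\qquad \dot g=U\omega-S^\top(I-\omega\omega^\top)BU\omega.$$

The substitution makes $\dot x$ orthogonal to $\mathcal E$, and this removes $\kappa$ from the estimate. Differentiation gives

$$\partial_UF=\nu_G(\nabla f^\top\dot g)+\frac1{\sqrt m}\operatorname{Cov}_{\nu_G}\big(f(g),\Lambda\big),\qquad \Lambda=z^\top BUz-\nabla D(x)^\top TUz.\tag{12}$$

Define $\Gamma=\|\nabla f(g)\|+2\|(I-\omega\omega^\top)S\nabla f(g)\|$. Then $|\nabla f^\top\dot g|\le\Gamma\|U\omega\|$, and $\nu_G(\|U\omega\|^2)\le Cr/m$. The gradient of $z\mapsto f(G\omega)$ has norm at most $\Gamma/\rho$, so Brascamp–Lieb gives

$$\operatorname{Var}_{\nu_G}f(g)\le\nu_G(\Gamma^2/\rho^2)\le C\,\nu_G(\Gamma^4)^{1/2}.$$

For the other factor in the covariance,

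$$\nabla_z\Lambda=-S\,\nabla^2D\,TUz+(BU+U^\top B^\top)z-U^\top T^\top\nabla D.$$

We have $(TUz)^\top H(TUz)\le16\|Uz\|^2$ and $\|BU\|_F\le2$, while (4) gives $\|T^\top\nabla D\|^2\le32D$. By (6) and Lemma 3.1(3), $\operatorname{Var}_{\nu_G}\Lambda\le Cr$. Inserting these estimates in (12) yields

$$\|\nabla F(G)\|_F\le C\sqrt{r/m}\;\nu_G(\Gamma^p)^{1/p}.$$

Raise this to the power $p$ and integrate over standard Gaussian $G$ with $\Delta\le1/2$. By Lemma 3.1(4), replacing the law of $\omega$ by the uniform law costs a factor $e^{Cp}$. After this replacement, $g\sim\gamma$. Given $(g,\omega)$, the vector $(I-\omega\omega^\top)S\nabla f(g)$ is centered Gaussian on $\omega^\perp$, with variance $\|\nabla f(g)\|^2/m$ in each direction. Since $p\le m$, it follows that $\|\Gamma\|_{L^p}\le C\|\nabla f\|_{L^p(\gamma)}$.

By (9), $\|\nabla\chi\|_{L^p}\le e^{-cm/p}$. Jensen's inequality in $G'$ now gives

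$$\|\nabla\mathcal Kf\|_{L^p(\gamma)}\le C\sqrt{r/m}\,\|\nabla f\|_{L^p(\gamma)}+e^{-cm/p}.\tag{13}$$

For large $C_1$, the coefficient is at most $1/2$.

*Conclusion.* Take any measurable $|f|\le1$ and put $f_n=\mathcal K^nf$. Since $p\ge r$, (10) and Hölder's inequality give $|\bar\pi(f_n)-\gamma(f_n)|\le C\|f_n-\gamma(f_n)\|_{L^p(\gamma)}$. By Maurey–Pisier, (11), and (13), this is at most

$$C\sqrt p\,\big(2^{-n}\sqrt{\kappa m}+e^{-cm/p}\big)\le Ce^{-L}.$$

Here we used $p\le m$, $\kappa m\le e^L$, and $m/p\ge\sqrt{C_1}\,L$. Adding the two killed masses proves the theorem. $\square$

## 4 Removing the random prior variance

The variance $t$ in (8) fluctuates on the scale $m^{-1/2}$. This is visible in total variation when $d\gg m$. Dividing the sample by $\sqrt t$ does not repair it, because that can move a stiff coordinate by many standard deviations. We instead condition $t$ to lie in an exponentially short interval around one, halving the interval at each stage.

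Fix $\Phi\in\mathcal F(r,\kappa)$ and $0<\varepsilon\le1/2$. Set

$$L=\lceil C\log(\kappa r/\varepsilon)\rceil,\quad r'=C_2(r+L),\quad m=\lceil C_3r'L^2\rceil,\quad w=\frac{c_1}{L\sqrt m},\quad J=3L.\tag{14}$$

The constants $C_2$ and $C_3$ are large, and $c_1\le1/8$ is small. The constant in $L$ is chosen last, and in particular ensures $2\kappa m\le e^L$. Define

$$u_s(y)=\mathbb E\,e^{-\Phi(y+\sqrt s\,\xi)},\qquad \ell(y,s)=\partial_s\log u_s(y).$$

Let $0<s\le1$ and $|\lambda|\le C_0r$. A *tilted draw* at $(y,s)$ runs the sketch chain for $\Phi_{y,s'}$ for $4L$ steps, where $s'=sm/(m+2s\lambda)$. It returns $\tau=s'\rho^2$ and $X=y+\sqrt{s'}\rho g$. If $\Phi_{y,s}\in\mathcal F(r',\kappa)$, Lemma 2.2 and Theorem 3.2 place this pair within $Ce^{-L}$ of the law proportional to

$$q(\tau/s)\,e^{-\lambda\tau}\,d\tau\;\mathcal N(y,\tau I)(dx)\,e^{-\Phi(x)},\qquad q(t)=t^{m/2-1}e^{-m(t-1)/2}.\tag{15}$$

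**Lemma 4.1 (Law of the variance).** *Suppose $\Phi_{y,s}\in\mathcal F(r',\kappa)$, and put $\beta=s(\ell(y,s)-\lambda)/\sqrt m$. Under (15), $\mathbb P(\tau>s)\ge3/4$ if $\beta\ge C$, and $\mathbb P(\tau<s)\ge3/4$ if $\beta\le-C$. In all cases,*

$$\mathbb P(|\tau-s|\le2ws)\ge c\,e^{-C\beta^2}w\sqrt m.$$

*Proof.* Up to a constant, the log-density of $t=\tau/s$ is $\varphi(t)=\log q(t)-s\lambda t+\log u_{st}(y)$. Lemma 2.2 gives $-3m\le\varphi''\le-m/10$ on $[1/2,2]$. It also gives $\varphi'(1)=\beta\sqrt m-1=O(r')$. The maximizer $t_*$ on this interval thus satisfies $t_*-1=a\,\varphi'(1)/m$ for some $a\in[1/3,10]$, and is close to one.

Outside the interval, (7) gives $\varphi(t)-\varphi(1)\le\log q(t)+Cr'(1+t)$. The mass there is at most $e^{-cm}$. On the interval, the density consequently lies between $c\sqrt m\,e^{-Cm(t-t_*)^2}$ and $C\sqrt m\,e^{-cm(t-t_*)^2}$. All three claims follow. $\square$

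**Choosing the tilt.** By Lemma 2.2, $\ell(0,1)\in[-C_0r,C_0r]$. Bisect this interval $L$ times. At each midpoint $\lambda$, take $CL$ tilted draws at $(0,1)$, and keep the right half exactly when most of them have $\tau>1$.

By Lemma 4.1 and Hoeffding's inequality, with probability at least $1-Le^{-L}$ the left endpoint never exceeds $\ell(0,1)+C\sqrt m$ and the right endpoint never falls below $\ell(0,1)-C\sqrt m$. The final midpoint then satisfies

$$|\lambda-\ell(0,1)|\le C\sqrt m.\tag{16}$$

Fix such a $\lambda$. Call $(y,s)$ *regular* if $\Phi_{y,s}\in\mathcal F(r',\kappa)$ and $s|\ell(y,s)-\lambda|\le C_4\sqrt m$. For large $C_4$, the point $(0,1)$ is regular.

**Lemma 4.2 (Bridge points are regular).** *Let $0<s\le1$ and $|v|\le2ws$. If*

$$Y\sim\mathcal N(0,(1-s)I)(dy)\,\frac{u_{s+v}(y)}{u_{1+v}(0)},$$

*then $(Y,s)$ is regular with probability at least $1-3e^{-L}$.*

*Proof.* Put $\sigma=s+v$, and let $\bar y$ minimize $\Phi(x)+\|x-y\|^2/(2\sigma)$. Completing the square, then using strong convexity and $D\ge0$, gives

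$$u_\sigma(y)\le\exp\Big(x_*^\top y+\frac{\sigma\|x_*\|^2}2-\frac{\|\bar y-y-\sigma x_*\|^2}{2\sigma}\Big).$$

Therefore, by (7) and Lemma 2.2,

$$\mathbb E\exp\big(\|\bar Y-Y-\sigma x_*\|^2/(2\sigma)\big)\le e^r/u_{1+v}(0)\le e^{Cr}.$$

The mode for $\Phi_{Y,\sigma}$ is $(\bar Y-Y)/\sqrt\sigma$. By Markov's inequality, its squared norm is at most $C(r+L)$ except with probability $e^{-L}$. Lemma 2.2 transfers this bound to $\Phi_{Y,s}$, whose Hessian is at most $H$. On this event $\Phi_{Y,s}\in\mathcal F(r',\kappa)$.

Next take $b=\pm(s/4)\sqrt{L/r'}$, so that $|v|\le|b|\le s/4$. The Gaussian semigroup identity gives

$$\mathbb E\,\frac{u_{s+v+b}(Y)}{u_{s+v}(Y)}=\frac{u_{1+v+b}(0)}{u_{1+v}(0)}.$$

By Lemma 2.2, the logarithm of the right side is $b\,\ell(0,1)+O(L)$. On the preceding event, the logarithm of the ratio on the left is $b\,\ell(Y,s)+O(L)$. Markov's inequality for both signs of $b$ now gives

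$$s|\ell(Y,s)-\ell(0,1)|\le C\sqrt{r'L}\le C\sqrt m,$$

except with further probability $2e^{-L}$. Combine this with (16). $\square$

**The sampler.** Define the *window law*

$$K_{y,s}(dv,dx)=\frac{e^{-\lambda v}\,dv\;\mathcal N(y,(s+v)I)(dx)\,e^{-\Phi(x)}}{h_s(y)},\qquad |v|\le2ws,$$

where $h_s(y)=\int_{|v|\le2ws}e^{-\lambda v}u_{s+v}(y)\,dv$. We have $q\in[1/2,2]$ on $[1-2w,1+2w]$. To sample $K_{y,s}$, take a tilted draw, discard it if $|\tau-s|>2ws$, and otherwise accept $(\tau-s,X)$ with probability $1/(2q(\tau/s))$. At a regular point, Lemma 4.1 shows that $CL^2$ attempts suffice except with probability $e^{-L}$.

Put $s_j=2^{-j}$. A *trial* starts at $Y_0=0$ and performs two steps for each $j=0,\dots,J-1$.

1. Take $CL^3$ draws from $K_{Y_j,s_j}$. Let $\hat\alpha_j$ be the fraction with $|v|\le ws_j$.
2. Take further draws until one, say $(v,X)$, has $|v|\le ws_j$. Run a Brownian bridge of duration $s_j+v$ from $Y_j$ to $X$. Let $Y_{j+1}$ be its position at time $s_{j+1}$.

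The trial then draws $(v,X)\sim K_{Y_J,s_J}$. It is accepted with probability $\min\{1,\frac12\prod_{j<J}2\hat\alpha_j\}$. The sampler runs at most $CL$ independent trials and returns $X/\sqrt{1+v}$ from the first accepted one. Each window draw is limited to $CL^2$ attempts, and step 2 to $CL$ draws. If a limit is exceeded or no trial is accepted, the sampler returns zero.

Let $\mathcal C(m,\kappa)$ denote the $C^2$ potentials on $\mathbb R^m$ with Hessian between $I$ and $\kappa I$ and with minimizer of norm at most $\sqrt m$.

**Theorem 4.3 (Reduction to the effective dimension).** *Let $L$ and $m=O((r+L)L^2)$ be as in (14). Suppose a routine samples the density proportional to $e^{-V}$, to total variation error $e^{-L}$, for every $V\in\mathcal C(m,C\kappa)$. For every $d$ and every $\Phi\in\mathcal F(r,\kappa)$, the sampler above makes $O(L^8)$ calls to this routine, and its output law is within $\varepsilon$ of $\pi_\Phi$ in total variation. Each call has a potential*

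$$V(z)=\tfrac12\|z\|^2+\Phi(y+Mz)$$

*with known $y\in\mathbb R^d$ and $M\in\mathbb R^{d\times m}$. No other access to $\Phi$ is used.*

*Proof.* First consider one trial with exact window draws and no limits. Let $\alpha_j=K_{Y_j,s_j}(|v|\le ws_j)$. At a regular point, Lemma 2.2 gives, for $|v|\le2ws$,

$$\Big|\log\frac{e^{-\lambda v}u_{s+v}(y)}{u_s(y)}\Big|\le2C_4w\sqrt m+2C_0r'w^2\le\frac1{20J},\tag{17}$$

provided $c_1$ is small. Hence $|\log2\alpha_j|\le1/(10J)$ whenever $(Y_j,s_j)$ is regular.

*The weighted law.* Since $ws_j=2ws_{j+1}$, the Markov property of Brownian motion gives

$$\alpha_j\,\mathbb P(Y_{j+1}\in dy\mid Y_j)=\mathcal N(Y_j,s_{j+1}I)(dy)\,\frac{h_{s_{j+1}}(y)}{h_{s_j}(Y_j)}.$$

Let $\mathcal W_j$ be the joint law of $Y_0,\dots,Y_j$ and a draw $(v,X)\sim K_{Y_j,s_j}$, weighted by $\prod_{i<j}2\alpha_i$. The factors $h$ telescope. Under $\mathcal W_j$, the marginal measure of $v$ is

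$$2^j\,\frac{e^{-\lambda v}u_{1+v}(0)}{h_1(0)}\,\mathbf 1_{\{|v|\le2ws_j\}}\,dv.$$

By (17), its total mass lies in $[1/2,2]$. Given $v$, the vector $(Y_0,\dots,Y_j,X)$ is a Brownian motion observed at times $1-s_0,\dots,1-s_j,1+v$ and weighted by $e^{-\Phi(X)}/u_{1+v}(0)$.

This description has two consequences. First, by Lemma 4.2, for each $i\le j$ the event that $(Y_i,s_i)$ is irregular has $\mathcal W_j$-mass at most $6e^{-L}$. Second, given $v$, the vector $X/\sqrt{1+v}$ has law $\pi_{\Phi_{0,1+v}}$. For $j=J$, Lemma 2.2 places this law within $C\kappa r2^{-J}\le Ce^{-L}$ of $\pi_\Phi$.

*The accepted law.* If the first irregular point has index $j$, then $\prod_{i<j}2\alpha_i\ge1/2$. This event therefore has unweighted probability at most $12e^{-L}$. So paths with an irregular point have mass at most $CJe^{-L}$ under both the trial law and $\mathcal W_J$.

Given the path, the $\hat\alpha_j$ are independent with means $\alpha_j$. By Hoeffding's inequality, all errors $|\hat\alpha_j-\alpha_j|$ are at most $1/(10J)$, except with probability $2^{-J}e^{-L}$. On a regular path, these error bounds imply $\prod_j2\hat\alpha_j\le2$. The product never exceeds $2^J$. The acceptance probability of a regular path is thus within $e^{-L}$ of $\frac12\prod_j2\alpha_j$.

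It follows that the accepted part of the trial law is within $CJe^{-L}$ of $\frac12\mathcal W_J$ in total variation. A trial is accepted with probability at least $1/5$, and an accepted output is within $CJe^{-L}$ of $\pi_\Phi$.

*Implementation.* There are $O(L)$ trials, each with $O(L^4)$ window draws. Each window draw uses $O(L^2)$ tilted draws, and each tilted draw makes $4L$ calls. Including the bisection, the total is $O(L^8)$.

At regular points, Theorem 3.2 and Lemma 3.1(2) show that all calls in a tilted draw lie in $\mathcal C(m,C\kappa)$, except with probability $Ce^{-L}$. Couple the implemented draws with the exact ones until the first irregular point, exceeded limit, or coupling failure. A union bound gives total error at most $CL^8e^{-L}\le\varepsilon$. $\square$

## 5 A separation between sampling and optimization

Fix an oracle that returns values, directional derivatives, gradients, or any combination of them. Let $N(m,\kappa,\delta)$ be the least worst-case query budget for sampling the class $\mathcal C(m,\kappa)$ to total variation error $\delta$. Let $N_\infty(r,\kappa,\varepsilon)$ be the supremum over $d$ of the corresponding budget for $\mathcal F(r,\kappa)$. The notation $\widetilde O$ hides powers of $L$.

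**Corollary 5.1 (Query complexity).** *With $L$ and $m$ as in (14),*

$$N\Big(\Big\lfloor\frac r{\log(1+\kappa)}\Big\rfloor,\kappa,\varepsilon\Big)\le N_\infty(r,\kappa,\varepsilon)\le CL^8\,N(m,C\kappa,e^{-L}).\tag{18}$$

*In particular, the following budgets suffice in every dimension.*

1. *$\mathrm{poly}(r,\log(1/\varepsilon))$ function values, regardless of $\kappa$.*
2. *$\widetilde O(r\min\{r,\sqrt\kappa\})$ function values or directional derivatives, when $\Phi$ is quadratic.*
3. *$\widetilde O(\kappa\sqrt r)$ value-and-gradient queries.*

*Proof.* One query to a reduced potential is simulated by one query to $\Phi$. Stopping each call at its budget gives the upper bound. For the lower bound, take $d=\lfloor r/\log(1+\kappa)\rfloor$, reading the left side as zero if $d=0$. Every $V\in\mathcal C(d,\kappa)$ has $V-\|\cdot\|^2/2\in\mathcal F(r,\kappa)$, with $H=\kappa I$.

For part 1, the optimization, rounding, and sampling algorithms of Lovász and Vempala [14] sample $\mathcal C(m,\kappa)$ to error $\delta$ with $\mathrm{poly}(m,\log(\kappa/\delta))$ values. Since $\|H\|\le e^r$, we may assume $\kappa\le e^r$.

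For part 2, the reduced potentials are quadratic. Such a potential is determined up to a constant by $O(m^2)$ scalar queries, and one of its gradients costs $O(m)$. Chebyshev iteration locates its minimizer to distance $\delta/\sqrt\kappa$ with $O(\sqrt\kappa\log(\kappa m/\delta))$ gradients. The centered Gaussian can then be sampled to error $\delta$ with $O(\sqrt\kappa\log(m/\delta))$ matrix-vector products [6].

Part 3 uses the value-and-gradient bound $\kappa\sqrt m\,\mathrm{polylog}(\kappa m/\delta)$ of Altschuler and Chewi [1]. $\square$

No such reduction exists for optimization. The same example shows that sampling needs a number of scalar queries at least linear in $r$.

**Proposition 5.2 (Lower bounds).** *Allow adaptive queries of values and directional derivatives.*

1. *For $d\ge C$, an algorithm that locates $x_*$ to distance $1/4$ with probability $2/3$, for every $\Phi\in\mathcal F(1,2)$, needs more than $d/2$ queries.*
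2. *For $C\le r\le d$, sampling every target in $\mathcal F(r,2)$ to total variation error $1/2$ needs at least $cr$ queries.*

*Proof.* Take $\Phi(x)=-b^\top x$ with $b\sim\mathcal N(0,\frac r{2d}I)$. Then $x_*=b$ and $\pi_\Phi=\mathcal N(b,I)$. For large $d$, we have $r/3\le\|b\|^2\le r$ with probability at least $0.99$.

Each query is a linear measurement of $b$, and we may take the $n$ measured directions to be orthonormal. Given the algorithm's seed and answers, $b=b_0+b_1$. Here $b_0$ is known, $\mathbb E\|b_0\|^2=rn/(2d)$, and $b_1$ is centered Gaussian with variance $r/(2d)$ in each of the $d-n$ remaining directions.

For part 1, set $r=1$ and $n\le d/2$. By Anderson's inequality, any ball of radius $1/4$ has conditional probability at most $\mathbb P(\chi^2_{d-n}\le d/8)$. This tends to zero as $d$ grows.

For part 2, a valid output $X$ satisfies both $b^\top X\ge r/4$ and $\|X\|\le3\sqrt d$ with probability at least $0.4$. Hence

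$$\frac r{10}\le\mathbb E\big[|b^\top X|\,;\ \|X\|\le3\sqrt d\big]\le3\sqrt{r/2}\,(\sqrt n+1),$$

which gives $n\ge cr$. $\square$

## 6 Discussion

A sketch gives a speedup when it is placed on the prior. Up to logarithms, the query complexity of (1) is then that of a problem in dimension $r$, even though the informative directions are unknown. There is no conflict with Proposition 5.2(1). A combination of prior draws that fits the data also contains prior noise in the uninformative directions. That noise is an error for an optimizer, but a sampler is required to produce it.

The result concerns oracle queries. Each reduced query also takes $O(dm)$ arithmetic operations. We have not optimized the powers of $L$ or tested the method numerically. The proof uses convexity and a single matrix $H$ that bounds the Hessian everywhere. It does not cover a pointwise bound on $\log\det(I+\nabla^2\Phi(x))$ alone, where the stiff directions may rotate through the whole space. That case and nonconvex likelihoods remain open.

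## References

[1] J. M. Altschuler and S. Chewi. Faster high-accuracy log-concave sampling via algorithmic warm starts. *Journal of the ACM*, 71(3), 2024.

[2] C. Andrieu, A. Lee, S. Power, and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: Isoperimetry, spectral gaps and profiles. *Annals of Applied Probability*, 34(4), 2024.

[3] F. Ascolani, H. Lavenant, and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.

[4] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 1976.

[5] F. Cérou, P. Del Moral, T. Furon, and A. Guyader. Sequential Monte Carlo for rare event estimation. *Statistics and Computing*, 22, 2012.

[6] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *Journal of the ACM*, 71(4), 2024.

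[7] T. Cui, K. J. H. Law, and Y. M. Marzouk. Dimension-independent likelihood-informed MCMC. *Journal of Computational Physics*, 304, 2016.

[8] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

[9] Y. Freund, Y.-A. Ma, and T. Zhang. When is the convergence time of Langevin algorithms dimension independent? A composite optimization viewpoint. *Journal of Machine Learning Research*, 23, 2022.

[10] S. Gopi, Y. T. Lee, and D. Liu. Private convex optimization via exponential mechanism. In *Conference on Learning Theory*, 2022.

[11] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50, 1985.

[12] M. Hairer, A. M. Stuart, and S. J. Vollmer. Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. *Annals of Applied Probability*, 24(6), 2014.

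[13] L. Y. Hu. Gradual deformation and iterative calibration of Gaussian-related stochastic models. *Mathematical Geology*, 32, 2000.

[14] L. Lovász and S. Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. In *IEEE Symposium on Foundations of Computer Science*, 2006.

[15] T. Maunu and J. Yao. Subspace Langevin Monte Carlo. *SIAM Journal on Mathematics of Data Science*, 8(3), 2026.

[16] I. Murray, R. P. Adams, and D. J. C. MacKay. Elliptical slice sampling. In *International Conference on Artificial Intelligence and Statistics*, 2010.

[17] J. Paek. Sketch placement matters: Equal stability and different bias in Gaussian-target Langevin dynamics. Preprint.

[18] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer, 1986.

[19] Z. Wang, F. Hutter, M. Zoghi, D. Matheson, and N. de Freitas. Bayesian optimization in a billion dimensions via random embeddings. *Journal of Artificial Intelligence Research*, 55, 2016.

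[20] O. Zahm, T. Cui, K. Law, A. Spantini, and Y. Marzouk. Certified dimension reduction in nonlinear Bayesian inverse problems. *Mathematics of Computation*, 91, 2022.

[21] H. Zhou and T. Suzuki. On complexity of Gaussian sampling. arXiv:2610.20492, 2026.
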